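# Classifying Without Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Martin and Stephan showed that a class of languages can fail to be BC-learnable even though every finite set of membership questions about its members can be answered in the limit consistently, conservatively and with at most two mind changes. Their proof diagonalises against all computable learners by means of the operator recursion theorem. We give an elementary proof in which the class and the classifier are each defined by one formula. It also yields more: the class is uniformly recursive, it defeats noncomputable learners, and the questions may be Boolean combinations of membership questions. We then give short proofs of the companion results which derive Ex-learnability from classifiability.

**Keywords.** Inductive inference; Multiclassification; Conservativeness; Mind changes.

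## 1 Introduction

In inductive inference, a learner reads an enumeration of an unknown language and keeps proposing grammars for it. Ex-learning [Gol67] requires that the proposals settle on one correct grammar. BC-learning [CL82,OW82] only requires that all but finitely many of them be correct.

Classification asks for properties of the language instead of a grammar; see for example [SWZ97]. In the model of Jain, Martin and Stephan [JMS13], a classifier receives the data together with an arbitrary finite list of questions of the form "is $n$ in the language?", and must converge to the right list of answers. It is consistent if its answers always fit some language in the class that contains the data. It is conservative if it keeps its answers as long as they fit such a language.

The central thesis of [JMS13] is that learning can be harder than classification even when the classifier is heavily constrained. We regard Theorem 11 of that paper as its main theorem, since it establishes this thesis under consistency, conservativeness and an optimal mind change bound at once:

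> Some class of languages is not BC-learnable, yet has a consistent and conservative classifier for membership questions that makes at most two mind changes.

The only earlier proof known to us is the original one. It uses the operator recursion theorem [Cas74] to run, for each computable learner, a stage construction modelled on [CS83]. The classifier then has to simulate these constructions without knowing which stages terminate.

None of this machinery is needed. We take $\mathbb N$ together with the languages $\{0,\dots,i-1\}\cup A_i$, where the sets $A_i$ are infinite and pairwise disjoint. The classifier follows the last of these languages that contains the data and disagrees with $\mathbb N$ on some question. If there is none, it follows $\mathbb N$. The whole proof rests on the fact that a datum which refutes the last such language leaves at most one other standing.

Some ingredients are known. The argument against learners is Gold's [Gol67], and reflects a failure of Angluin's tell-tale condition [Ang80]. Families of a similar shape occur in work on language generation: see the infinite perfect towers of [KW25] and the languages with nested finite prefixes of [KPR26]. A classifier whose provisional language depends on the largest question appears in [JMS13, Example 6], for a learnable class. Our contribution is the observation that a class to which Gold's argument applies can be classified consistently and conservatively with two mind changes.

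Section 2 gives the definitions and the class. Section 3 proves the main theorem (Theorem 5), and obtains [JMS13, Theorem 10] from the same class (Theorem 6). Section 4 is independent of Section 3. It gives short proofs of the two positive results that delimit the main theorem, namely [JMS13, Theorem 13] and [JMS13, Corollary 15] (Theorems 8 and 9). No result of [JMS13] is used in any proof.

## 2 Definitions and an example

### 2.1 Notation and learning

A *language* is an r.e. subset of $\mathbb N=\{0,1,\dots\}$. We write $W_e$ for the language with index $e$ in an acceptable numbering, and $\chi_L$ for the characteristic function of $L$. Let SEQ be the set of finite sequences over $\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol, and let $\diamond$ denote concatenation. A sequence $\sigma\in\mathrm{SEQ}$ is *for* $L$ if every number in $\sigma$ belongs to $L$. It is *for* a class $\mathcal L$ if it is for some member of $\mathcal L$. A *text for* $L$ is an infinite sequence $t$ over $L\cup\{\#\}$ in which every member of $L$ occurs. Its first $s$ terms form $t_{|s}$.

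A *learner* is a partial computable map $M$ from SEQ to $\mathbb N\cup\{?\}$. It *BC-learns* $L$ if, on each text $t$ for $L$, all values $M(t_{|s})$ are defined and cofinitely many are indices of $L$. It *Ex-learns* $L$ if, in addition, these values are eventually constant. To learn a class is to learn each of its members.

### 2.2 Classifiers

The notions in this subsection are those of [JMS13]. The predicate $\in_n$ holds of a language iff the language contains $n$. The set of these predicates is called In, and the set of their Boolean combinations is called Boole. For a set $P$ of predicates, a *task* is a finite sequence $\tau$ of members of $P$. We write $\tau[L]$ for the sequence of their truth values, 0 or 1, on $L$.

**Definition 1.** A *$P$-classifier* is a partial computable function $C$ that maps a sequence $\sigma\in\mathrm{SEQ}$ and a task $\tau$ to either ? or a binary sequence as long as $\tau$. It *classifies* $\mathcal L$ if, for each task $\tau$ and each text $t$ for some $L\in\mathcal L$, all values $C(t_{|s},\tau)$ are defined and cofinitely many equal $\tau[L]$.

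**Definition 2.** Relative to a class $\mathcal L$, a $P$-classifier $C$ is

- *consistent* if, for each $\sigma$ for $\mathcal L$ and each task $\tau$, there is $L\in\mathcal L$ such that $\sigma$ is for $L$ and $C(\sigma,\tau)=\tau[L]$;
- *strongly consistent* if it is consistent and, for each $\sigma$ for $\mathcal L$, there are a language $H$ and a finite $Q\subseteq P$ such that $\sigma$ is for $H$ and $C(\sigma,\tau)=\tau[H]$ for every task $\tau$ containing all members of $Q$;
- *strongly consistent within class* if, moreover, $H$ can always be chosen in $\mathcal L$;
- *conservative* if $C(\sigma\diamond x,\tau)=C(\sigma,\tau)$ whenever $x\in\mathbb N\cup\{\#\}$ and $\sigma\diamond x$ is for some $L\in\mathcal L$ with $\tau[L]=C(\sigma,\tau)$.

A *mind change* on a text $t$ and a task $\tau$ is a position $s$, at or after the first output other than ?, such that $C(t_{|s},\tau)\ne C(t_{|s+1},\tau)$. We say that $C$ makes *at most $k$ mind changes* if this bound holds for every text and every task.

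### 2.3 The example

**Example 3.** For $i\in\mathbb N$, let $A_i$ be the set of odd multiples of $2^i$. These sets are infinite and pairwise disjoint. Put
$$L_i=\{x\mid x<i\}\cup A_i,\qquad \mathcal K=\{\mathbb N,L_0,L_1,L_2,\dots\}.$$
The class $\mathcal K$ is uniformly recursive and has two further properties.

**(A)** *$L_i$ includes neither $\mathbb N$ nor any $L_j$ with $j\ne i$.* Indeed, $L_i$ contains only finitely many members of $A_j$ when $j\neq i$.

**(B)** *A number $x\notin L_i$ belongs to at most one of $L_0,\dots,L_{i-1}$.* Indeed, $x\ge i$, so for $j<i$ we have $x\in L_j$ iff $x\in A_j$.

## 3 Classification without BC-learnability

We begin by applying Gold's argument to $\mathcal K$.

**Proposition 4.** *No learner BC-learns $\mathcal K$, even if learners are allowed to be noncomputable.*

**Proof.** Suppose that $M$ BC-learns every $L_i$. Let $\sigma_0$ be empty. Given $\sigma_n$, choose $i$ larger than all numbers in $\sigma_n\diamond n$. Then $\sigma_n\diamond n$ begins a text for $L_i$, so it has an extension $\sigma_{n+1}$ on which $M$ outputs an index of $L_i\neq\mathbb N$. The union of the $\sigma_n$ is a text for $\mathbb N$ on which $M$ is wrong infinitely often. □

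The next result is the main theorem. Since $\mathrm{In}\subseteq\mathrm{Boole}$, restricting its classifier to tasks from In gives [JMS13, Theorem 11]. By Theorem 9 below, the number of mind changes cannot be lowered.

**Theorem 5.** *The class $\mathcal K$ is not BC-learnable, but it is classified by a consistent and conservative Boole-classifier that makes at most two mind changes.*

**Proof.** By Proposition 4, it remains to give the classifier. Define the set of *candidates*
$$I(\sigma,\tau)=\{\,i\mid \sigma\text{ is for }L_i\text{ and }\tau[L_i]\ne\tau[\mathbb N]\,\}.$$
If $i$ exceeds every number mentioned in $\tau$, then $\tau[L_i]=\tau[\mathbb N]$. So $I(\sigma,\tau)$ is a finite set that can be computed from $\sigma$ and $\tau$. It can only shrink as $\sigma$ is extended. Let
$$C(\sigma,\tau)=\begin{cases}\tau[L_{\max I(\sigma,\tau)}]&\text{if }I(\sigma,\tau)\ne\emptyset,\\ \tau[\mathbb N]&\text{otherwise.}\end{cases}$$
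Then $C$ is total and computable. It is consistent because $\sigma$ is for the language used in either case.

*Convergence.* Consider a text for $L\in\mathcal K$. By (A), each of the finitely many candidates $i$ with $L_i\ne L$ is eventually eliminated. If $\tau[L]=\tau[\mathbb N]$, then no candidate remains. Otherwise $L=L_i$ for some $i$, and exactly this $i$ remains. In both cases $C$ converges to $\tau[L]$.

*Mind changes.* Suppose that $C(\sigma\diamond x,\tau)\ne C(\sigma,\tau)$. Then $I(\sigma,\tau)$ is nonempty and $x$ eliminates its largest member. By (B),
$$I(\sigma\diamond x,\tau)\text{ has at most one member.}\tag{1}$$
So after the first mind change, the set of candidates can change at most once more, and the same holds for the output.

*Conservativeness.* Consider a mind change as above, and suppose that $\sigma\diamond x$ is for some $L\in\mathcal K$ with $\tau[L]=C(\sigma,\tau)$. As $I(\sigma,\tau)$ is nonempty, $\tau[L]\neq\tau[\mathbb N]$. Hence $L=L_j$ for some $j\in I(\sigma\diamond x,\tau)$. By (1), $C(\sigma\diamond x,\tau)=\tau[L_j]=C(\sigma,\tau)$, a contradiction. □

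This completes the proof of the main theorem. The same class also witnesses [JMS13, Theorem 10]. As in the original proof of that result, the classifier starts with $\mathbb N$, leaves it at most once, and may return to it.

**Theorem 6.** *The class $\mathcal K$ is classified by a Boole-classifier that is strongly consistent within class and makes at most two mind changes.*

**Proof.** Let $C'(\sigma,\tau)=\tau[L_i]$ if $I(\sigma,\tau)$ is a singleton $\{i\}$, and let $C'(\sigma,\tau)=\tau[\mathbb N]$ otherwise. Consistency and convergence hold as before. The output can change only when the set of candidates becomes a singleton and when it becomes empty.

Given $\sigma$, choose $i$ larger than all numbers in $\sigma$, and put $x=2^{i+2}$, so that $x\notin L_i\cup L_{i+1}$. For every task $\tau$ containing $\in_x$, both $i$ and $i+1$ are candidates, and hence $C'(\sigma,\tau)=\tau[\mathbb N]$. □

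## 4 From classification to Ex-learnability

Throughout this section, $\tau_n=(\in_0,\dots,\in_n)$, and the entries of a sequence are numbered from 0. We need a standard fact, also used in [JMS13], and include its proof.

**Proposition 7.** *Let $(\sigma,x)\mapsto f_\sigma(x)$ be partial computable, with $f_\sigma$ total and $\{0,1\}$-valued whenever $\sigma$ is for $\mathcal L$. Suppose that on every text $t$ for any $L\in\mathcal L$, we have $f_{t_{|s}}=\chi_L$ for cofinitely many $s$. Then $\mathcal L$ is Ex-learnable and consists of recursive sets.*

**Proof.** The second claim is immediate. On input $\sigma$ of length $s$, the learner finds the least $i\le s$ such that $f_{\sigma_{|i}}$ and $f_\sigma$ agree on $\{0,\dots,s\}$. It outputs an index of $\{x\mid f_{\sigma_{|i}}(x)=1\}$ computed from $\sigma_{|i}$ alone. On a text $t$ for $L\in\mathcal L$, the chosen number converges to the least $i$ with $f_{t_{|i}}=\chi_L$, since each earlier function differs from $\chi_L$ somewhere. □

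The next result is [JMS13, Theorem 13]. It shows that consistency cannot be replaced by strong consistency in Theorem 5. Like the original proof, ours counts mind changes on long tasks. By first letting the languages given by strong consistency stabilise, we avoid the interleaved inductive construction of text segments and tasks.

**Theorem 8.** *Suppose that $\mathcal L$ is classified by a strongly consistent and conservative In-classifier $C$ that makes at most $k$ mind changes, where $k\in\mathbb N$. Then $\mathcal L$ is Ex-learnable and consists of recursive sets.*

**Proof.** Fix a text $t$ for $L\in\mathcal L$. For each $s$, strong consistency gives a language $H_s$ with $C(t_{|s},\tau_n)=\tau_n[H_s]$ for all large $n$. If $H_s\ne H_{s+1}$, then $s$ is a mind change on $\tau_n$ for all large $n$. So this happens for at most $k$ values of $s$, and there are $r$ and $H$ with $H_s=H$ for all $s\ge r$. Choose $m$ with $C(t_{|r},\tau_n)=\tau_n[H]$ for all $n\ge m$.

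Let $n\ge m$. For each $s\ge r$, consistency on a sufficiently long task gives $K\in\mathcal L$ such that $t_{|s}$ is for $K$ and $\tau_n[K]=\tau_n[H]$. By conservativeness, $C$ therefore keeps the answer $\tau_n[H]$ from position $r$ onwards. As $C$ classifies $L$, that answer is $\tau_n[L]$.

Thus $C(t_{|s},\tau_n)=\tau_n[L]$ whenever $s\ge r$ and $n\ge m$. Apply Proposition 7 with $f_\sigma(x)=C(\sigma,\tau_{s+x})(x)$, where $s$ is the length of $\sigma$. □

By Theorems 5 and 6, it is essential here that one and the same classifier be strongly consistent and conservative.

The last result is [JMS13, Corollary 15]. The original proof first constructs a strongly consistent classifier [JMS13, Theorem 14]. We keep its idea of studying the answers given on the empty sequence, but go directly to a learner.

**Theorem 9.** *If $\mathcal L$ is classified by a consistent In-classifier $C$ that makes at most one mind change, then $\mathcal L$ is Ex-learnable.*

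**Proof.** We may assume that $\mathcal L\neq\emptyset$. Let $a_n=C((),\tau_n)$. A changed answer is final, so
$$\text{if }\sigma\text{ is for }K\in\mathcal L\text{ and }C(\sigma,\tau_n)\ne a_n,\text{ then }C(\sigma,\tau_n)=\tau_n[K].\tag{2}$$
Call $E\in\mathcal L$ *covered* if each of its elements belongs to some other member of $\mathcal L$. We claim that a covered $E$ satisfies $\chi_E(x)=\lim_n a_n(x)$ for all $x$.

- Let $x\in E$. Choose $K\in\mathcal L$ with $x\in K\ne E$. For large $n$ we have $\tau_n[K]\ne\tau_n[E]$, so (2), applied to both languages, forces $a_n=C((x),\tau_n)$. Consistency then gives $a_n(x)=1$.
- Let $x\notin E$. We may assume that $a_m(x)=1$ for some $m\ge x$. Choose $\sigma$ for $E$ with $C(\sigma,\tau_m)=\tau_m[E]\ne a_m$. By (2), no member of $\mathcal L$ contains $x$ together with all numbers in $\sigma$. By the first case, for large $n$ the sequence $a_n$ assigns 1 to all numbers in $\sigma$. Consistency then gives $a_n(x)=0$.

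Hence there is at most one covered language $E$. Suppose that it exists. It includes no other member of $\mathcal L$, as such a member would be covered too. Moreover, $E$ is recursive. This is clear if $a_n=\tau_n[E]$ for cofinitely many $n$. Otherwise, given $x$, enumerate $E$ and search for $n\ge x$ and $\sigma$ for $E$ with $C(\sigma,\tau_n)\ne a_n$. The search succeeds because $C$ classifies $E$, and by (2) it reveals $\chi_E(x)$.

Let $f_\sigma=\chi_E$ if $E$ exists and $\sigma$ is for $E$. Otherwise let $f_\sigma(x)=C(\sigma,\tau_x)(x)$. On texts for $E$, this is always correct. A text for any other $L\in\mathcal L$ eventually shows a number that belongs to no other member of $\mathcal L$. From then on, $f_\sigma=\chi_L$ by consistency. So Proposition 7 applies. □

## 5 Conclusion

The gap between BC-learning and consistent, conservative classification with two mind changes does not depend on the computational limits of learners. In the class $\mathcal K$, any finite amount of data is compatible with infinitely many proper sublanguages of $\mathbb N$, which defeats every learner. A finite task distinguishes only finitely many of these from $\mathbb N$, and refuting the last of them leaves at most one, which is all that a classifier needs.
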